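\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Mbot}{\textbf{Multi\_Bot}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cmax}{c_{\max}}

\title{Square-Root Overtime for Job Scheduling\\ with Reconfigurable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \Mbot\ problem, identical resources are regrouped into teams in each of $T$ periods in order to meet given demands, and the number of resources is minimized. The known approximation algorithm pays for its speed with extra resources. We ask how many extra \emph{periods} an efficient algorithm needs if it may use no more resources than the optimum. With $T$ encoded in unary, as in the original model, the answer is $\Theta(\sqrt T)$ unless $\mathsf{P}=\mathsf{NP}$. We give a deterministic polynomial-time algorithm that finishes in $T+O(\sqrt T)$ periods, and we prove that finishing in $T+\varepsilon\sqrt T$ periods is NP-hard for some constant $\varepsilon>0$. This contrasts with bin packing, where a logarithmic number of extra bins suffices.
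\end{abstract}

\section{Introduction}

A warehouse that operates modular robots can assemble them into small teams to carry boxes, then into large teams to carry pallets. Its planner has to decide how many robots to buy and how to group them over time. When an optimal plan cannot be computed, the planner must accept either a larger fleet or a longer working time. The first option is an investment, while the second may only mean finishing a little late.

We study the second option for the \Mbot\ problem. There are $K$ types of jobs and $T$ periods. A team of $p\le P$ resources that works on type $k$ during one period produces $c_{pk}$ units, and $d_k$ units are required in total. Let $H^*$ be the least number of resources that meets all demands. We say that an algorithm has \emph{overtime} $R$ if it meets all demands within $T+R$ periods using at most $H^*$ resources. What is the smallest overtime achievable in polynomial time?

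The model comes from the sizing of robot fleets~\cite{cgm}. Berg\'e, Chaikovskaia, Gayon and Quilliot~\cite{bcgq} compute a schedule with $T$ periods and $\frac43H^*$ resources, and they announce an approximation scheme. Guarantees of that kind do not answer our question. A period holding two teams slightly larger than $H^*/2$ exceeds the optimal fleet by very little, yet splitting all such periods may double the horizon.

The question is closest to the additive approximation of bin packing, which is the case where each type has one usable team size. There, Karmarkar and Karp~\cite{kk} lose $O(\log^2 T)$ bins and the randomized algorithm of Hoberg and Rothvoss~\cite{hr} loses $O(\log T)$. A recent preprint~\cite{oai} shows that every constant loss is NP-hard to achieve. Jobs that can be split into blocks with arbitrary yields were considered by Casey, Rajaraman, Stalfa and Tan~\cite{crst}, whose machines play the role of our periods. They obtain a logarithmic ratio for an explicit list of machine configurations, and an approximation scheme for constantly many configurations of constant size. They propose for further study the variant in which all configurations of bounded total size are allowed. This variant is \Mbot\ with a given fleet and a variable horizon.

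Our main result is that the best polynomial-time overtime is of order $\sqrt T$, where $T$ is encoded in unary as in~\cite{bcgq}. It has two parts. First, we give an algorithm with overtime $O(\sqrt T)$, independent of the number of types, the team sizes and the capacities. Second, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has overtime $\varepsilon\sqrt T$, for some constant $\varepsilon>0$. The freedom to choose the teams therefore raises the additive error from logarithmic to polynomial. We also obtain overtime $2P+1$ and, for $T\ge2$, overtime $O(\cmax\log T+\log^2T)$, where $\cmax$ is the largest capacity. The same reduction shows that overtime $\varepsilon P$ or $\varepsilon\cmax$ is NP-hard to achieve.

Section~\ref{sec:problem} states the problem and introduces profiles and plans. Section~\ref{sec:prelim} collects the rounding tools. Section~\ref{sec:algo} presents and analyzes the algorithm, whose fractional starting point is built in Section~\ref{sec:plan}. The lower bound is proved in Section~\ref{sec:hard}.

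\section{Problem description and notations}\label{sec:problem}

\subsection{\Mbot\ with overtime}

Capacities $c_{pk}$ are nonnegative integers, demands $d_k$ are positive integers, and each type has at least one positive capacity. Capacities and demands are encoded in binary, whereas $K$, $P$ and $T$ are bounded by the input size.

A \emph{schedule} with $T'$ periods and $H$ resources is a family of nonnegative integers $x_{pkt}$, the number of teams of size $p$ working on type $k$ in period $t$, such that
\[
\sum_{t=1}^{T'}\sum_{p=1}^{P}c_{pk}x_{pkt}\ge d_k\quad\text{for all }k,
\qquad
\sum_{k=1}^{K}\sum_{p=1}^{P}p\,x_{pkt}\le H\quad\text{for all }t.
\]
Thus $H^*$ is the least $H$ for which a schedule with $T$ periods exists.

\begin{problem}[\Mbot\ with overtime $R$]
Given $K,P,T$, the capacities and the demands, find a schedule with at most $T+R$ periods and at most $H^*$ resources.
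\end{problem}

The value $H^*$ is not part of the input.

\subsection{Profiles, bundles and plans}

Fix a fleet size $H$. For $1\le p\le H$, put $\bar c_{pk}=\max\{c_{p'k}:p'\le\min(p,P)\}$, and put $\bar c_{0k}=0$. Our algorithms use teams of sizes $1,\dots,H$ with the capacities $\bar c$. At the end, each team is shrunk to a size that attains this maximum, which gives a schedule of the original instance.

\begin{definition}[Profile]
A \emph{profile} is a nonincreasing vector $X\in\mathbb R_{\ge0}^H$. We identify a multiset of teams with the integer profile whose entry $X(p)$ counts the teams of size at least $p$. The profile of one team of size $q$ is denoted by $\one_q$, and $\one_0=0$. The \emph{volume} of $X$ and its \emph{production} for type $k$ are
\[
\vol(X)=\sum_{p=1}^HX(p),\qquad c_k(X)=\sum_{p=1}^H(\bar c_{pk}-\bar c_{p-1,k})X(p).
\]
\end{definition}

Inequalities, floors and ceilings of vectors are taken coordinatewise. Both $\vol$ and $c_k$ are linear and monotone, with $\vol(\one_q)=q$ and $c_k(\one_q)=\bar c_{qk}$.

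\begin{definition}[Bundle and plan]
A \emph{bundle} for type $k$ is an integer profile $X$ with $c_k(X)\ge d_k$. A \emph{plan} gives each type $k$ a random bundle $X_k$ with finite support. Its \emph{mean} is the profile $\sum_k\Ex X_k$. A type is \emph{settled} if its bundle is deterministic.
\end{definition}

Distributions are stored explicitly, so all our algorithms are deterministic. To \emph{round up} a type is to give it the bundle $\lceil\Ex X_k\rceil$. This settles the type and adds at most $\one_H$ to the mean.

\begin{definition}[Fractional horizon]
A \emph{pattern} is an integer profile of volume at most $H$. The \emph{fractional horizon} $\tau(X)$ of a profile $X$ is the minimum of $\sum_Y\lambda_Y$ over nonnegative weights on patterns such that $\sum_Y\lambda_YY\ge X$.
\end{definition}

The function $\tau$ is monotone, subadditive and positively homogeneous. Every profile is a nonnegative combination of the $\one_q$, and $\tau(\one_q)\le1/\lfloor H/q\rfloor\le2q/H$. Hence
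\begin{equation}\label{eq:tau}
\vol(X)/H\le\tau(X)\le2\vol(X)/H.
\end{equation}

Let $q_0=\lfloor H/T\rfloor$. Teams of size at most $q_0$ will matter only through their volume. We therefore write
\[
X\preceq X'\quad\text{if}\quad\vol(X)\le\vol(X')\ \text{ and }\ X(p)\le X'(p)\text{ for all }p>q_0.
\]
This relation is transitive, follows from $X\le X'$, and is preserved when the same vector is added to both sides.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bounding the fleet}

\begin{lemma}\label{le:fleet}
In polynomial time, one can either find a schedule with overtime $1$ or certify that $H^*<P(T+2)$.
\end{lemma}

\begin{proof}
The case $T=1$ of \Mbot\ is solvable in polynomial time~\cite[Section~5.3]{bcgq}. It yields teams of minimum total size $V$ that meet all demands, and $H_0=\lceil V/T\rceil$ is at most $H^*$. Placing these teams one by one into the least loaded of $T$ periods shows that $H^*\le H_0+P$. This gives the certificate if $H_0<P(T+1)$.

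Otherwise, fill periods of $H_0$ resources in turn, closing a period when the next team does not fit. Equal teams are handled together by integer division. A closed period holds more than $H_0-P\ge V/(T+1)$ resources. So at most $T$ periods are closed, and at most $T+1$ are used.
\end{proof}

\subsection{Bin packing}

We use the theorem of Karmarkar and Karp~\cite{kk}: a deterministic polynomial-time algorithm packs any list of items into $\mathrm{LP}+O(\log^2(\mathrm{LP}+2))$ bins, where $\mathrm{LP}$ is the value of the configuration linear program.

For the teams of an integer profile $X$ and bins of size $H$, we have $\mathrm{LP}\le\tau(X)$. Indeed, if $\sum_Y\lambda_YY\ge X$, sorting by size assigns the teams of $X$ fractionally to teams of the patterns that are at least as large. Replacing or deleting each team of a pattern at random, according to this assignment, gives a solution of the linear program of the same value.

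\begin{lemma}\label{le:pack}
Let $T\ge2$. Let $M$ and $E$ be profiles with $\tau(M)\le T+1$ and $\vol(E)\le eH$. The teams of an integer profile $X\preceq M+E$ can be placed in $T+4e+O(\log^2(T+e))$ periods of $H$ resources, in time polynomial in $T$, $H$ and $e$.
\end{lemma}

\begin{proof}
Put $t=T+1+2e$. By~\eqref{eq:tau}, $\tau(M+E)\le t$ and $\vol(X)\le tH$. The teams of $X$ larger than $q_0$ have the profile $p\mapsto X(\max(p,q_0+1))$, which is at most $M+E$. The algorithm of Karmarkar and Karp places them in $t+O(\log^2t)$ periods.

Insert the other teams greedily, opening a period only when necessary. If one is opened, all periods but the last hold more than $H(1-1/T)$ resources. Their number is then at most $t(1+2/T)+1\le T+4e+5$.
\end{proof}

\subsection{Basic solutions and checkpoints}

The next statement is the Shapley--Folkman lemma~\cite{starr} in algorithmic form.

\begin{lemma}\label{le:basic}
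Consider finitely many rational distributions with finite supports, and $m$ integer-valued functions on the disjoint union of these supports. In polynomial time, one can change the probabilities, without enlarging the supports, so that each function keeps the sum of its expectations and all but at most $m$ distributions become deterministic.
\end{lemma}

\begin{proof}
For $n$ distributions, the probabilities form a nonnegative solution of $n+m$ linear equations. A basic feasible solution has at most $n+m$ positive entries, and each distribution needs at least one.
\end{proof}

We will use Lemma~\ref{le:basic} to preserve a few coordinates of a profile, called \emph{checkpoints}. Part~(a) below is a form of the grouping technique of~\cite{fl,kk}.

\begin{lemma}\label{le:check}
Let $W$ be a profile, let $r,T\ge2$ be integers, and put $q=\lfloor H/r\rfloor$.
\begin{enumerate}
\item[(a)] For $g>0$, the profile $G_{r,g}(p)=gH/\max(p,q+1)$ has volume at most $gH(1+\ln r)$. One can find at most $1+\log_2r+2\vol(W)/(gH)$ checkpoints, including $q+1$, such that every profile $W'$ equal to $W$ at the checkpoints satisfies $W'(p)\le W(p)+G_{r,g}(p)$ for all $p>q$.
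\item[(b)] One can find at most $2+r\ln(1+T\vol(W)/H)$ checkpoints such that every profile $W'$ equal to $W$ at the checkpoints satisfies $W'(p)\le\frac{r}{r-1}W(p)+1$ for all $p>q_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The volume is $gH(1+\sum_{p=q+2}^H1/p)\le gH(1+\ln r)$, since $q+1>H/r$. Let $p_1=q+1$, and let $p_{i+1}$ be the first $p>p_i$ with $W(p_i)>W(p)+gH/p$, as long as one exists. If $p_i$ is the last checkpoint not exceeding $p$, then
\[
W'(p)\le W'(p_i)=W(p_i)\le W(p)+gH/p.
\]
At most $\log_2r$ indices $i$ have $p_{i+1}>2p_i$. Every other consecutive pair satisfies $p_i(W(p_i)-W(p_{i+1}))>gH/2$. These products sum to at most $\vol(W)$, which gives the count.

(b) Let $p_1=q_0+1$, and let $p_{i+1}$ be the first $p>p_i$ with $W(p_i)>\frac r{r-1}W(p)+1$. The bound on $W'$ follows as in~(a). If there are $s\ge2$ checkpoints, then $1<W(p_{s-1})\le(1-1/r)^{s-2}W(p_1)$. Since $W(p_1)\le\vol(W)/p_1\le T\vol(W)/H$, the count follows.
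\end{proof}

\section{Structure and analysis of the algorithm}\label{sec:algo}

\subsection{Presentation of the algorithm}

Algorithm \textsc{Bot-overtime} first applies Lemma~\ref{le:fleet}. If this does not give a schedule, it performs three steps.
\begin{itemize}
\item \textbf{Step 1.} Try $H=1,2,\dots$ until a plan is found whose mean has fractional horizon at most $T+1$ (Theorem~\ref{th:plan}).
\item \textbf{Step 2.} Settle all types, through rounds that halve the bound on the number of unsettled ones (Theorem~\ref{th:round}).
\item \textbf{Step 3.} Place the resulting teams into periods (Lemma~\ref{le:pack}).
\end{itemize}

\begin{theorem}\label{th:plan}
Given $H$, in time polynomial in the input size and $H$, one can either certify that $H<H^*$ or compute a plan such that:
\begin{itemize}
\item its mean $M_0$ satisfies $\tau(M_0)\le T+1$,
\item its bundles have volume at most $TH$ and teams of size at most $P$,
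\item each type is uniformly distributed on a list of $N$ bundles, where $N$ is a power of two common to all types.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:plan}. Together with the analysis of Step~2 in Section~\ref{sub:round}, it yields our upper bound.

\begin{theorem}[Overtime of \textsc{Bot-overtime}]\label{th:main}
\Mbot\ admits a deterministic polynomial-time algorithm with overtime $O(\sqrt T)$.
\end{theorem}

\begin{proof}
We may assume that $T$ is at least a large absolute constant $T_0$. Indeed, raising $T$ to $T_0$ does not increase $H^*$ and costs $O(1)$ periods.

If Lemma~\ref{le:fleet} gives no schedule, then $H^*<P(T+2)$. By Theorem~\ref{th:plan}, Step~1 stops in polynomial time with some $H\le H^*$. Theorem~\ref{th:round} then gives one bundle per type, with sum $X\preceq M_0+E$ and $\vol(E)=O(H\sqrt T)$. Lemma~\ref{le:pack} places these teams in $T+O(\sqrt T)$ periods.
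\end{proof}

Suppose instead that the fleet is given and that the least feasible number of periods is $\mathrm{OPT}$. Run the algorithm for $T=1,2,\dots$ until its output fits the fleet. This gives $\mathrm{OPT}+O(\sqrt{\mathrm{OPT}})$ periods, in time polynomial in the input size and $\mathrm{OPT}$.

\subsection{Trading small teams for large ones}

Applying Lemmas~\ref{le:basic} and~\ref{le:check}(a) once, with $r=T$, and rounding up the unsettled types costs $O(g\log T+T/g)$ periods for $g\ge1$. This gives only $O(\sqrt{T\log T})$, because each scale of team sizes contributes its own error.

The next lemma removes the logarithm. At a small cost, it reduces the random part of the small teams of a type by a factor $1-1/r$. The small sizes can then be handled by the few checkpoints of Lemma~\ref{le:check}(b).

Fix an integer $r\ge2$ and put $q=\lfloor H/r\rfloor$. A team is \emph{large} if its size exceeds $q$, and \emph{small} otherwise.

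\begin{lemma}\label{le:trade}
Let $B+S$ be a random bundle for type $k$, where $B$ consists of its large teams and $S$ of its small teams. One can compute a random bundle $Z+B'+S'$ for type $k$, where $Z$ is a deterministic multiset of small teams, $B'$ consists of large teams and $S'$ of small teams, such that
\[
\Ex B'\le\Ex B+\frac2r\,\one_H
\qquad\text{and}\qquad
Z+\frac r{r-1}\,\Ex S'\le\Ex S+2\cdot\one_q.
\]
\end{lemma}

\begin{proof}
Write $c=c_k$, $\bar B=\Ex B$, $\bar S=\Ex S$ and $\kappa=c(\one_H)>0$. We have $c(\bar B)+c(\bar S)\ge d_k$. We first construct a random bundle $Z+B''+S''$ of the required form with
\begin{equation}\label{eq:inter}
\Ex B''=\bar B,\qquad Z+\Ex S''\le\bar S+2\cdot\one_q,\qquad c(Z)\ge c(\bar S)-\kappa.
\end{equation}

If $c(\bar S)\le\kappa$, take $Z=0$ and $(B'',S'')=(B,S)$.

Otherwise, put $\delta=\kappa/c(\bar S)<1$, let $\theta$ be uniform in $[0,1)$, and define
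\[
Z=\lceil(1-\delta)\bar S\rceil,\quad
B''=\lfloor\bar B+\theta\one_H\rfloor,\quad
\xi=1+\frac{c(\bar B)-c(B'')}{\kappa},\quad
S''=\lceil\xi\delta\bar S\rceil.
\]
The integer profile $B''$ is constant on $\{1,\dots,q+1\}$, so it consists of large teams. It has mean $\bar B$ and takes at most $H+1$ values. It differs from $\bar B$ by less than $1$ in each coordinate, so $0\le\xi\le2$. Moreover $\Ex\xi=1$. As $\bar S$ vanishes beyond $q$, each of the two ceilings adds at most $\one_q$, and~\eqref{eq:inter} follows. Every outcome is a bundle, because
\[
c(Z+B''+S'')\ge\bigl(c(\bar S)-\kappa\bigr)+c(B'')+\xi\kappa=c(\bar S)+c(\bar B)\ge d_k.
\]

In both cases, put $B^\dagger=\lceil\bar B\rceil+\one_H$. It consists of large teams and is at most $\bar B+2\cdot\one_H$. By~\eqref{eq:inter}, $c(Z+B^\dagger)\ge c(\bar S)+c(\bar B)$, so $Z+B^\dagger$ is a bundle. Let $(B',S')$ be $(B^\dagger,0)$ with probability $1/r$, and $(B'',S'')$ otherwise. Then $\Ex B'\le\bar B+\frac2r\one_H$ and $\frac r{r-1}\Ex S'=\Ex S''$.
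\end{proof}

\subsection{Rounding analysis}\label{sub:round}

\begin{theorem}\label{th:round}
Let $T\ge T_0$, for a sufficiently large absolute constant $T_0$. From the plan of Theorem~\ref{th:plan}, one can compute in polynomial time one bundle per type such that their sum $X$ satisfies $X\preceq M_0+E$, for a profile $E$ with $\vol(E)\le100\lceil\sqrt T\rceil H$.
\end{theorem}

\begin{proof}
Put $u=\lceil\sqrt T\rceil$, and let $J$ be the least integer with $2^J\ge T^{1/4}$. We say that a change of plan \emph{costs} $e$ if the old and new means satisfy $M'\preceq M+E'$ for a profile $E'$ of volume at most $eH$. Costs add up, and we show that their total is at most $100u$. By induction, every round then starts from a mean of volume at most $(T+1+100u)H\le2TH$.

\medskip\noindent\emph{Initial round.} Apply Lemma~\ref{le:basic}, preserving the volume of $M_0$ and its values at the checkpoints of Lemma~\ref{le:check}(a) for $r=T$ and $g=8u/2^J$. The number of unsettled types becomes at most
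\[
2+\log_2T+2(T+1)/g\le2^Ju.
\]
The cost is $g(1+\ln T)=O(T^{1/4}\log T)$, which is at most $u$.

\medskip\noindent\emph{Round $j$, for $j=J,J-1,\dots,1$.} The round starts with a mean $M$ and with $F\le2^ju$ unsettled types. Put $r=4^j$, $q=\lfloor H/r\rfloor$ and $g=24u/2^j$. Apply Lemma~\ref{le:trade} to each unsettled type $k$, obtaining $Z_k+B'_k+S'_k$. Let $A$ be the sum of the settled bundles and of the $Z_k$, and put $W_B=\sum_k\Ex B'_k$ and $W_S=\sum_k\Ex S'_k$. Then
\begin{equation}\label{eq:after}
A+W_B+\frac r{r-1}W_S\le M+\frac{2F}r\one_H+2F\,\one_q.
\end{equation}
The last two terms have total volume at most $4FH/r\le2uH$. So $W_B$ and $W_S$ each have volume at most $3TH$.

Now apply Lemma~\ref{le:basic} to these types, preserving:
\begin{itemize}
\item the total expected volume,
\item the values of $W_B$ at its checkpoints from Lemma~\ref{le:check}(a),
\item the values of $W_S$ at its checkpoints from Lemma~\ref{le:check}(b).
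\end{itemize}
The number of types left unsettled is at most
\[
1+\Bigl(1+2j+\frac{6T}g\Bigr)+\Bigl(2+4^j\ln(1+3T^2)\Bigr).
\]
Here $6T/g\le2^ju/4$. The other terms also sum to at most $2^ju/4$, because $2^j<2T^{1/4}$ and $T\ge T_0$. So at most $2^{j-1}u$ types remain unsettled.

The new mean is $M'=A+W'_B+W'_S$, where the profiles $W'_B$ and $W'_S$ are the new expectations of the large and small random parts. We have $W'_B\le W_B+G_{r,g}$. For $p>q$ this is Lemma~\ref{le:check}(a), and for $p\le q$ both $W'_B(p)$ and $W_B(p)$ equal $W_B(q+1)$. Lemma~\ref{le:check}(b) gives $W'_S(p)\le\frac r{r-1}W_S(p)+1$ for $p>q_0$. Finally, $\vol(M')=\vol(A+W_B+W_S)$. With~\eqref{eq:after}, these facts give
\[
M'\preceq M+\Bigl(\frac{2F}r+1\Bigr)\one_H+2F\,\one_q+G_{r,g}.
\]
The round therefore costs at most
\[
\frac{4F}r+1+g(1+\ln r)\le1+\frac u{2^j}\bigl(28+24j\ln4\bigr).
\]
The sum over $j$ is at most $J+(28+48\ln4)u\le J+95u$.

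\medskip\noindent\emph{Last step.} At most $u$ types are unsettled after round $1$. Rounding them up costs $u$. The total cost is at most $J+97u\le100u$.

\medskip\noindent\emph{Running time.} All bundles have integer entries of order $O(TH)$, and Lemma~\ref{le:trade} adds at most $H+2$ outcomes per type. It multiplies the common denominator of the probabilities by at most $r$, since the probabilities of $B''$ are old probabilities or gaps between fractional parts of $\bar B$. Lemma~\ref{le:basic} multiplies this denominator by a subdeterminant of an integer matrix of polynomial size. Each round thus adds only polynomially many bits.
\end{proof}

\subsection{Small teams or small capacities}

Step~2 can be replaced when $P$ or $\cmax$ is small. The second bound below combines the halving method of Lov\'asz, Spencer and Vesztergombi~\cite{lsv}, a classical zero-sum argument~\cite{lambert}, and the rounding used for the discrepancy of permutations~\cite{bohus,epr}.

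\begin{theorem}\label{th:param}
\Mbot\ admits deterministic polynomial-time algorithms with overtime $2P+1$ and, for $T\ge2$, with overtime $O(\cmax\log T+\log^2T)$.
\end{theorem}

\begin{proof}
Both algorithms begin with Lemma~\ref{le:fleet} and Step~1.

\medskip\noindent\emph{First bound.} The profile $M_0$ vanishes beyond $P$. Preserve its first $\min(P,H)$ coordinates with Lemma~\ref{le:basic}, and round up the at most $P$ unsettled types. The resulting teams have size at most $P$ and fractional horizon at most $T+1+P$. Their configuration linear program has at most $P$ rows. It can be solved exactly in polynomial time, since $H$ is polynomially bounded and dual separation is a knapsack problem. Rounding up a basic optimal solution adds at most $P$ periods.

\medskip\noindent\emph{Second bound.} Write $C=\cmax$. We may assume $C\le T$, as otherwise Theorem~\ref{th:main} suffices. Suppose each type is uniform on a list of $2^{i+1}$ bundles, and the mean has volume at most $(T+1)H$. We build lists of $2^i$ bundles so that the volume of the mean does not increase and each coordinate $p>q_0$ increases by $O(2^{-i}C(i+\log T))$. Repeating this down to $i=0$ yields bundles with sum $X\preceq M_0+O(C\log T)\one_H$, and Lemma~\ref{le:pack} concludes.

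Delete teams until every bundle is minimal. Its teams then have capacities in $\{1,\dots,C\}$, and its production lies in $[d_k,d_k+C)$. Pair up the bundles of each list. For a pair $(X,X')$, give a plus sign to the capacities of the teams of $X$ and a minus sign to those of $X'$. List these numbers by taking a positive one when the current sum is at most $0$, and a negative one otherwise. When the required sign runs out, append the rest. The total lies in $(-C,C)$, so all partial sums lie in $(-C,C]$.

While at least $2C$ terms remain, two of the first $2C+1$ partial sums, counting the empty one, coincide. Cut out the block between them. The blocks and the final remainder split the pair into \emph{pieces} of at most $2C$ teams. Each piece has two \emph{sides}, its teams from $X$ and its teams from $X'$. The two sides have equal production, except possibly in the remainder. So choosing any one side of each piece gives production $c_k(X)$ or $c_k(X')$, hence a bundle.

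It remains to choose the sides, for all pairs together. Start with probability $\frac12$ for each side. Suppose $F$ pieces are undecided. Let $W$ be the sum of their expected profiles, and let $U$ be the profile of all their teams, on both sides. Then $U-W$ is a profile, and
\[
U(q_0+1)\le\min\{2CF,\ 2^{i+1}T(T+1)\}.
\]
Take $p_1=q_0+1$, and let $p_{l+1}$ be the first $p$ with $U(p)<U(p_l)-8C$. Apply Lemma~\ref{le:basic} to the undecided pieces, preserving $\vol(W)$ and the values $W(p_l)$. At most $2+U(q_0+1)/(8C)\le2+F/4$ pieces remain undecided. If $p_l$ is the last checkpoint not exceeding $p$, the new expectation satisfies
\[
W'(p)\le W(p_l)\le W(p)+U(p_l)-U(p)\le W(p)+8C.
\]
After $O(i+\log T)$ iterations, at most two pieces are undecided. Give each of them its side of smaller volume, which adds at most $4C$ to any coordinate. The total increase is $O(C(i+\log T))$ in each coordinate $p>q_0$, and the volume has not increased. Dividing by the list length $2^i$ proves the claim.
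\end{proof}

\section{Generation of the initial plan}\label{sec:plan}

Finding a cheapest bundle for arbitrary prices is a knapsack problem. We use Blackwell's approachability method~\cite{blackwell}, which needs only small integer prices.

\begin{proof}[Proof of Theorem~\ref{th:plan}]
Put $D=(K+1)TH$, and let $N$ be the least power of two with $N\ge D^2$. Start from $z=0\in\mathbb Z^H$ and repeat the following $N$ times, where $w=z^+$ is the coordinatewise positive part of $z$.
\begin{enumerate}
\item For each type $k$, find a bundle $X_k$ minimizing $w\cdot X_k$, among those with volume at most $TH$ and teams of size at most $P$.
\item Find a pattern $Y$ maximizing $w\cdot Y$, and put $\Delta=\sum_kX_k-TY$.
\item If some $X_k$ does not exist or if $w\cdot\Delta>0$, report that $H<H^*$. Otherwise append each $X_k$ to the list of its type and replace $z$ by $z+\Delta$.
\end{enumerate}

Suppose $H\ge H^*$. An optimal schedule gives admissible bundles $X^*_k$ and patterns $Y^*_1,\dots,Y^*_T$ with $\sum_kX_k^*=\sum_tY_t^*$. Then
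\[
w\cdot\sum_kX_k\le w\cdot\sum_tY^*_t\le T\,w\cdot Y,
\]
so the procedure never reports $H<H^*$ wrongly.

Suppose no report is made. In each iteration $\|\Delta\|_2\le\|\Delta\|_1\le D$ and $w\cdot\Delta\le0$, so
\[
\|(z+\Delta)^+\|_2^2\le\|w+\Delta\|_2^2\le\|w\|_2^2+D^2.
\]
Thus $\|z^+\|_2\le D\sqrt N\le N$ throughout. At the end, $z/N=M_0-T\bar Y$, where $\bar Y$ is the average of the chosen patterns. Hence $M_0\le T\bar Y+\one_H$. Since $\one_H$ is a pattern, $\tau(M_0)\le T+1$.

The entries of $w$ are integers between $0$ and $N$, so an admissible bundle has price at most $NTH$. A dynamic program that computes the largest production for each volume and price finds $X_k$ in polynomial time. A dynamic program over the volume finds $Y$.
\end{proof}

\section{Hardness of smaller overtime}\label{sec:hard}

\begin{theorem}\label{th:hard}
There is a constant $\varepsilon>0$ such that, unless $\mathsf P=\mathsf{NP}$, the following hold even when all numbers are encoded in unary.
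\begin{enumerate}
\item No polynomial-time algorithm has overtime $\varepsilon\max\{\sqrt T,P,\cmax\}$.
\item For any fixed $\eta>0$, no polynomial-time algorithm always finds a schedule with at most $T+\varepsilon\sqrt T$ periods and at most $H^*+P^{1-\eta}$ resources.
\end{enumerate}
\end{theorem}

We use the theorem of Alimonti and Kann~\cite{ak}: for some $\alpha>0$, minimum vertex cover in graphs of maximum degree three has no polynomial-time $(1+\alpha)$-approximation unless $\mathsf P=\mathsf{NP}$. Let $\Gamma$ be such a graph, with vertices $1,\dots,n$, with $m$ edges and without isolated vertices. Its minimum cover size satisfies $n/4\le\vc(\Gamma)\le n-1$.

\subsection{Transformation of a graph into an instance}

Put $\mu=15n$, $H=12n+1$ and $P=8n$. Give vertex $v$ the two sizes $b_v=4n+2v-1$ and $a_v=4n+2v$. All these sizes lie strictly between $H/3$ and $H/2$. There are three families of types, and capacities not mentioned are zero.
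\begin{itemize}
\item \emph{Blocking types.} For each $v$, one type has capacity $1$ at size $H-a_v$ and demand $3\mu$. Another has capacity $1$ at size $H-b_v$ and demand $\deg(v)\mu$.
\item \emph{Vertex types.} For each $v$, one type has capacity $3\mu+1$ at size $a_v$, capacity $3\mu$ at size $b_v$, and demand $3\mu(3\mu+1)$.
\item \emph{Edge types.} For each edge $xy$ with $x<y$, there are $\mu$ identical types. Each has capacities $1,2,3,4$ at sizes $b_x,a_x,b_y,a_y$ respectively, and demand $5$.
\end{itemize}
The blocking types need $\beta=3\mu n+2\mu m\le90n^2$ teams. These teams are larger than $H/2$, so they occupy distinct periods. We call the space left beside such a team a \emph{slot}. There are $3\mu$ slots of size $a_v$ and $\deg(v)\mu$ slots of size $b_v$.

A vertex type can either fill all its larger slots, or use one more team and release them to the edge types. The next lemma shows that the vertices making the second choice must form a cover.

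\begin{lemma}\label{le:red}
The instance has the following properties.
\begin{enumerate}
\item A vertex cover $U$ yields a schedule with $H$ resources and $\beta+\lceil|U|/2\rceil$ periods.
\item A schedule with $H$ resources and $\beta+L$ periods, where $L\le n$, yields in polynomial time a vertex cover of size at most $2L$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Each edge type uses one team per endpoint $v$, of size $a_v$ if $v\in U$ and of size $b_v$ otherwise. At least one endpoint is in $U$, so its production is at least $5$.

For $v\notin U$, the vertex type uses $3\mu$ teams of size $a_v$. They fill the slots of size $a_v$, and the edge teams of $v$ fill those of size $b_v$. For $v\in U$, the $\deg(v)\mu\le3\mu$ edge teams of $v$ go into slots of size $a_v$. The vertex type uses $3\mu+1$ teams of size $b_v$, and all but one fit into the remaining slots of $v$. The $|U|$ leftover teams are placed two per new period.

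\medskip
2. Delete the teams of zero capacity and the surplus blocking teams. Let $X$ be the profile of the teams of vertex and edge types, and let $A$ be the profile of the slots. A slot holds at most one such team, and each of the other $L$ periods holds at most two. Hence
\begin{equation}\label{eq:slots}
X(p)\le A(p)+2L\qquad\text{for all }p.
\end{equation}

A vertex type needs at least $3\mu$ teams, and an edge type needs at least two. Call such a type \emph{frugal} if it uses exactly this minimum. The minima sum to $\beta=A(1)$. By~\eqref{eq:slots} with $p=1$, at most $2L$ of these types are not frugal. Let $U$ be the set of vertices whose type is not frugal, so $|U|\le2L$. For $v\notin U$, all $3\mu$ teams of its type have size $a_v$.

Consider a frugal type of an edge $xy$ with $x<y$. Label its larger team by $y$ and its other team by $x$, breaking ties arbitrarily. The two capacities sum to at least $5$. It follows that each team has size at least $b_v$, where $v$ is its label, and that at least one of the two has size at least $a_v$.

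Suppose some edge has no endpoint in $U$. At least $\mu-2L$ of its types are frugal. So for one of its endpoints $v$, at least $(\mu-2L)/2$ teams labeled $v$ have size at least $a_v$. The following further teams also have size at least $a_v$:
\begin{itemize}
\item the $3\mu$ teams of the vertex type of $v$,
\item at least $3\mu$ teams for the type of each vertex $x>v$,
\item the teams with a label $x>v$, of which there are at least $\sum_{x>v}\deg(x)\mu-4L$.
\end{itemize}
Since $A(a_v)=3\mu+\sum_{x>v}(3+\deg(x))\mu$, we get $X(a_v)\ge A(a_v)+\mu/2-5L$. Then~\eqref{eq:slots} gives $\mu\le14L\le14n$, a contradiction. So $U$ is a vertex cover.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}

\begin{proof}
Choose $\varepsilon\le1/100$ with $368\varepsilon<\alpha$.

1. Suppose such an algorithm exists, and run it with $T=\beta+s$ for each $s=1,\dots,n$. In these instances $\sqrt T\le10n$, $P=8n$ and $\cmax=45n+1$, so the overtime is at most $46\varepsilon n$. Apply Lemma~\ref{le:red} to every output with at most $H$ resources and at most $\beta+n$ periods, and keep the smallest cover.

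For $s=\lceil\vc(\Gamma)/2\rceil\le n/2$, Lemma~\ref{le:red} gives $H^*\le H$. The output for this $s$ has at most $H$ resources and $\beta+L$ periods, with $L\le s+46\varepsilon n\le n$. The cover obtained from it has size at most
\[
2L\le\vc(\Gamma)+1+92\varepsilon n\le\Bigl(1+368\varepsilon+\frac4n\Bigr)\vc(\Gamma).
\]
For large $n$ this is a $(1+\alpha)$-approximation, and small graphs can be solved exactly. So $\mathsf P=\mathsf{NP}$.

\medskip
2. Multiply all team sizes by $\lambda=(8n)^{\lceil1/\eta\rceil}$, which is polynomial in $n$. Now $P=8n\lambda$, so $P^\eta>8n$ and $P^{1-\eta}<\lambda$. For the same value of $s$ we have $H^*\le\lambda H$, and the output uses fewer than $\lambda(H+1)$ resources. After teams of zero capacity are deleted, the load of every period is a multiple of $\lambda$, hence at most $\lambda H$. Divide the sizes by $\lambda$ and conclude as in part~1.
\end{proof}

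When the fleet $H$ is given, the same argument shows that it is NP-hard to find a schedule with at most $\mathrm{OPT}+\varepsilon\sqrt{\mathrm{OPT}}$ periods.

\section{Conclusion and perspectives}

Unless $\mathsf P=\mathsf{NP}$, the worst-case overtime needed to operate an optimal fleet with a polynomial-time algorithm is $\Theta(\sqrt T)$. In terms of the largest team size it is $\Theta(P)$. In the hard instances no period holds more than two useful teams, so placing given teams is a matching problem. All the difficulty lies in choosing them.

The constants in our two bounds are far apart, and we have not tried to make the algorithm fast in practice. It is also open whether the bound $O(\cmax\log T+\log^2T)$ can be lowered to $O(\cmax+\log T)$. Finally, our reduction uses $\Theta(T)$ job types. It would be interesting to know whether overtime $o(\sqrt T)$ becomes possible when there are only $O(\sqrt T)$ of them.

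\end{document}
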